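\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\od}{\operatorname{od}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Estimation of Dense Ising Models Without Rapid Mixing}
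\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small fraction of outliers can make the error of standard estimators for graphical models grow with the dimension. For Ising models, efficient estimators with dimension-free error are known under Dobrushin's condition, and they rely on the concentration and fast sampling that this condition provides. We show that neither is needed. We estimate the interaction matrix to Frobenius error $O(\eps\log(1/\eps))$ from $\eps$-contaminated samples, in polynomial time, whenever the matrix has bounded operator norm, the local fields have bounded second moments, and the distribution is a mixture of polynomially many components of bounded covariance. The graph is arbitrary, and the components are unknown and need not be separated. The result covers the Sherrington--Kirkpatrick model for all $\beta<1$, and mean-field and approximately low-rank models at every temperature. For bounded-width ferromagnets in a positive field, we also obtain total variation error $O(\eps\log(1/\eps))$ at every temperature.
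\end{abstract}

\section{Introduction}
\label{sec:intro}
The Ising model is the basic model of pairwise dependence among binary variables. It is most useful when interactions are strong enough to produce collective behavior, such as long-range order or several coexisting phases. Strong interactions make sampling difficult, but they are not an obstacle to estimation from clean data. Models of bounded width can be learned in polynomial time at any fixed temperature \citep{bresler,vmlc,km}, and there are now comparable results for spin glasses \citep{gm,ck}.

Much less is known when the data are contaminated. Following Huber \citep{huber}, suppose that the samples come from a distribution within total variation distance $\eps$ of the model. Even if each interaction is estimated to accuracy $O(\eps)$, the error over the whole matrix can grow polynomially with the dimension. The aim of algorithmic robust statistics \citep{dkklms,lrv} is an error that depends on $\eps$ alone and is attained in polynomial time.

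For graphical models this was first achieved for Bayesian networks of known structure \citep{cdks}. Prasad et al.\ \citep{psbr-ising} studied the statistical limits for Ising models, using exponential-time estimators for their sharpest bounds. The closest work to ours is that of Diakonikolas, Kane, Stewart and Sun \citep{dkss}. They obtain error $O(\eps\log(1/\eps))$, in Frobenius norm and in total variation, for models with no external field whose interactions satisfy Dobrushin's condition $\max_i\sum_j|J_{ij}|\le1-\Omega(1)$. They also treat sufficiently small fields with sufficiently weak interactions. Their algorithm needs quadratic statistics to have sub-exponential tails, and it needs to sample from each intermediate estimate. This leaves open whether efficient, dimension-free estimation is possible beyond Dobrushin's condition, in particular when these two requirements fail.

We show that it is possible for a large class of such models, with the same rate of error. Our main theorem replaces both requirements by an assumption on covariances, which needs to hold only after conditioning on an unobserved state. Dobrushin's condition confines the Sherrington--Kirkpatrick model on $d$ spins to $\beta=O(d^{-1/2})$, whereas our theorem reaches every $\beta<1$. It also applies to critical and low-temperature mean-field models. For ferromagnets in a positive field we go on to learn the distribution in total variation at every temperature. The common step is a reduction. We pair samples that agree on a few collective coordinates and subtract them. The difference has the original interactions up to a known correction, but it has no external field and its covariance is bounded.

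Section~\ref{sec:background} gives the assumptions and our three examples, and Section~\ref{sec:main} states the results. Section~\ref{sec:alg} presents the algorithm and derives the main theorem from three lemmas. The appendices prove these lemmas and the corollaries.

\section{Background and Problem Setup}
\label{sec:background}

\subsection{Robust estimation of Ising models}
Let $\mathcal S$ be the space of symmetric $d\times d$ matrices with zero diagonal, where $d\ge2$. For $J\in\mathcal S$ and $h\in\R^d$, the Ising model $P=P_{J,h}$ is
\[
P(x)\propto\exp\big(\tfrac12x^\top Jx+h\cdot x\big),\qquad x\in\{\pm1\}^d.
\]
As in \citep{dkss}, we observe independent samples from an arbitrary distribution $F$ on $\{\pm1\}^d$ with $\TV(F,P)\le\eps$.

We make three assumptions on $P$, with known parameters $\lambda,B,\Lambda\ge1$ and $H\ge0$. The first two are
\begin{align}
\op{J}&\le\lambda,\label{eq:A1}\\
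\E_P\,(Jx+h)_i^2&\le B^2\quad\text{for all }i.\label{eq:A2}
\end{align}
Neither constant has to be small. Condition~\eqref{eq:A2} excludes frozen spins, whose interactions cannot be identified. Both conditions hold if the \emph{width} $\max_i(\sum_j|J_{ij}|+|h_i|)$ is bounded. The third assumption is that some random variable $\theta$, jointly distributed with $x\sim P$, satisfies
\begin{equation}
I(x;\theta)\le H,\qquad \E\,\Cov(x\mid\theta)\preceq\Lambda I,\label{eq:A3}
\end{equation}
where $I(\cdot\,;\cdot)$ is mutual information in nats. If $\Cov(x)\preceq\Lambda I$, we can take $H=0$. If $P$ is a mixture of $m$ distributions that each have covariance at most $\Lambda I$, we can take $H=\log m$. The algorithm is not given $\theta$ or its law.

We write $\od(A)$ for $A$ with its diagonal set to zero. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $(\lambda,B,\Lambda)$. We count arithmetic operations on real numbers. We treat convex programs as solved exactly, since inverse-polynomial accuracy changes only constants below.

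We use two standard subroutines.

\begin{fact}[\citep{dkp}]\label{fact:cov}
Let $D$ be a distribution on $\R^n$ with mean $\mu$ and unknown covariance $\Sigma$, and let $\alpha$ be below a universal constant. Given $\alpha$ and $\mathrm{poly}(n,1/\alpha,\log(1/\delta))$ samples from a distribution within total variation $\alpha$ of $D$, a polynomial-time algorithm estimates $\mu$ to Euclidean error $O(\sqrt{\alpha\op{\Sigma}})$ with probability $1-\delta$.
\end{fact}

\begin{fact}[cf.\ \citep{cdks,dkss}]\label{fact:exp}
Suppose in addition that $D$ is supported in a ball of radius $\mathrm{poly}(n)$, and that $D(|u\cdot(X-\mu)|>t)\le Ae^{-t/A}$ for all unit $u$ and all $t>0$. Suppose we are given $\tau\le A$ and a matrix $V$ with $A^{-1}I\preceq V\preceq AI$ and $\op{\Sigma-V}\le\tau$. Then the error can be made $O_A(\alpha\log(1/\alpha)+\sqrt{\alpha\tau})$.
\end{fact}

Appendix~\ref{app:mean} derives this form of Fact~\ref{fact:exp} from the stability theorem for robust mean estimation.

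\subsection{Illustrative examples}
\noindent{\bf Spin glasses.} In the Sherrington--Kirkpatrick (SK) model, $h=0$ and the entries $J_{ij}$, $i<j$, are independent $N(0,\beta^2/d)$ variables. The width is of order $\beta\sqrt d$. The high-temperature phase is $\beta<1$.

\medskip\noindent{\bf Approximately low-rank models.} Following \citep{klr}, suppose that all but $r$ eigenvalues of $J$ lie in an interval of length $1-\gamma$, where $0<\gamma\le 1$. Examples are the Curie--Weiss model and Hopfield networks with $r$ patterns, at any fixed temperature. Every model with $\fro J\le\beta$ qualifies, with $\gamma=1/2$ and $r\le16\beta^2$. This includes every mean-field model with $|J_{ij}|\le\beta/d$, with arbitrary signs. The covariance of these models can have eigenvalues of order $d$.

\medskip\noindent{\bf Ferromagnets in a field.} For $W\ge1$ and $h_0>0$, let $\mathcal F(W,h_0)$ be the convex set of pairs $(J,h)$ of width at most $W$ with $J_{ij}\ge0$ and $h_i\ge h_0$. The graph and its degrees are arbitrary. Glauber dynamics can mix exponentially slowly in this class.

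\section{Main Results}
\label{sec:main}

\subsection{The general guarantee}
\begin{thm}[Main Theorem]\label{thm:main}
There are $\eps_0,C>0$, depending only on $(\lambda,B,\Lambda)$, with the following property. If $P_{J,h}$ satisfies \eqref{eq:A1}--\eqref{eq:A3} and $0<\eps\le\eps_0$, then Algorithm~\ref{alg:main} uses $e^{CH}\mathrm{poly}(d,1/\eps)$ samples and time, and with probability at least $0.9$ it returns $\widehat J$ with
\[
\fro{\widehat J-J}\le C\eps\log(1/\eps).
\]
\end{thm}

The number of states affects only the running time, which is polynomial when $H=O(\log d)$. Error $\Omega(\eps)$ is unavoidable even for two spins. There is also evidence that efficient algorithms cannot avoid the logarithm: already at high temperature, efficient statistical query algorithms cannot reach total variation error $o(\eps\log(1/\eps))$ \citep{dks-sq}.

\subsection{Consequences for the examples}
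\begin{cor}[SK model]\label{cor:sk}
Fix $\beta<1$ and let $\eps\le\eps_0(\beta)$. With probability at least $0.99$ over $J$, the conclusion of Theorem~\ref{thm:main} holds with error $O_\beta(\eps\log(1/\eps))$ and time $\mathrm{poly}(d,1/\eps)$.
\end{cor}
The contamination may depend on $J$. Note that $\fro J$ itself is of order $\beta\sqrt d$.

\begin{cor}[Approximately low-rank models]\label{cor:lowrank}
Fix $\lambda,B,r,\gamma$. Suppose that \eqref{eq:A1} and \eqref{eq:A2} hold, and that all but $r$ eigenvalues of $J$ lie in an interval of length $1-\gamma$. For $\eps\le\eps_0(\lambda,B,r,\gamma)$, the matrix $J$ can be estimated in polynomial time to Frobenius error $O(\eps\log(1/\eps))$, with probability at least $0.9$.
\end{cor}

Accurate parameters need not give an accurate distribution at low temperature, since a small change in $J$ can alter the weights of the phases. For ferromagnets in a field we prove that this does not happen, provided the field is fitted consistently with the estimated interactions.

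\begin{cor}[Ferromagnets at every temperature]\label{cor:ferro}
Let $(J,h)\in\mathcal F(W,h_0)$ and $\eps\le\eps_0(W,h_0)$. There is a $\mathrm{poly}(d,1/\eps)$-time algorithm that, with probability at least $0.8$, returns $(\widehat J,\widehat h)\in\mathcal F(W,h_0)$ with
\[
\TV\big(P_{\widehat J,\widehat h},P_{J,h}\big)=O_{W,h_0}\big(\eps\log(1/\eps)\big).
\]
\end{cor}

\section{Algorithm and Technical Insights}
\label{sec:alg}
The algorithm has three phases. The first reduces the problem to estimating a model of the following kind, and the other two estimate that model.

\begin{defn}\label{def:sym}
A distribution $\pi$ on $\{-1,0,1\}^d$ is a \emph{symmetric model with interaction} $K\in\mathcal S$ if $\pi(s)=\rho(\mathrm{supp}\,s)\exp(\frac12s^\top Ks)$ for some function $\rho\ge0$. It is \emph{$(L,\kappa)$-regular} if
\[
\op K\le L,\qquad \E_\pi\,ss^\top\preceq LI,\qquad \pi(s_is_j\ne0)\ge\kappa\quad\text{for all }i\neq j.
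\]
\end{defn}

\paragraph{Pairing samples.} If $x,x'\sim P$ are independent, then $s=(x-x')/2$ is a symmetric model with interaction $2J$. This change of variables is classical \citep{lebowitz}, and \citep{dkss} use it to prove variance bounds. We apply it to the data. Since $s$ has a large covariance when $x$ and $x'$ come from different phases, we draw $x'$ conditionally on a noisy projection $y=U^\top x+g$. Here $U$ has $k$ orthonormal columns and $g\sim N(0,I_k)$. Because the noise is Gaussian, the conditioning changes the interactions by a known matrix.

We build $U$ one column at a time. As long as the differences are too spread out, a new column gains a constant amount of information about $\theta$ in expectation, so $O(H)$ columns suffice. This kind of entropy argument comes from correlation rounding \citep{rt} and from low-entropy decompositions of measures \citep{eldan,em}. Here it is run on contaminated samples. We discard large differences only through factors $e^{-s^\top Qs}$, since these also preserve the form of the model.

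\paragraph{Descent with only second moments.} For $M\in\mathcal S$, let $t_M(s)_i=s_i^2\tanh((Ms)_i)$. The gradient $G_M(s)\in\mathcal S$ of the pseudolikelihood loss is defined by
\[
\ip{A}{G_M(s)}=\ip{As}{t_M(s)-s}\qquad\text{for all }A\in\mathcal S.
\]
We run gradient descent with robustly estimated gradients \citep{psbr-grad,sever} over $\mathcal K=\{M\in\mathcal S:\op M\le L\}$. Away from $K$, the variance of $G_M$ involves fourth moments of $s$, which we do not control. We therefore average gradient estimates that use different trimming levels. A second moment bound guarantees that most of these levels are good.

\paragraph{A nearly product model.} Given an estimate $M$, we attach to each sample the vector
\begin{equation}
\phi=Ns+N^{1/2}g,\qquad N=M+(L+1)I,\quad g\sim N(0,I_d).\label{eq:phi}
\end{equation}
This is the Hubbard--Stratonovich transformation (see \citep{bb}), performed with $M$ in place of $K$. Given $\phi$ and the support of $s$, the remaining interaction is $K-M$. The conditional law is thus close to a product measure, whatever the original temperature. Set
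\begin{equation}
\mu_i=s_i^2\tanh\phi_i,\qquad v_i=s_i^2\sech^2\phi_i,\qquad \zeta=s-\mu.\label{eq:zeta}
\end{equation}
Outside a rare event, the statistic $(\zeta_i\zeta_j)_{i<j}$ has light tails and a nearly diagonal covariance, and its mean reveals $K-M$. Using a covariance predicted from the current estimate follows \citep{dkklms,dbs}, and the resulting iteration parallels that of \citep{dkss}. The difference is that \eqref{eq:phi} supplies both the prediction and the tail bound, with no sampling from the model.

\begin{algorithm}[t]
\caption{$\textsc{Pair}(U,Q)$}\label{alg:pair}
\begin{algorithmic}[1]
\STATE Draw $x\sim F$ and a standard Gaussian vector $g$. Set $y=U^\top x+g$.
\STATE Draw fresh points $x'\sim F$, accepting each with probability $\exp(-\|y-U^\top x'\|^2/2)$, until one is accepted. If the first $T$ are all rejected, \textbf{return} $0$.
\STATE Set $s=(x-x')/2$. \textbf{Return} $s$ with probability $e^{-s^\top Qs}$, and $0$ otherwise.
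\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Robust estimation of the interaction matrix}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Phase 1.} Start with $U$ having no columns.
\FOR{$k=0,\dots,k_{\max}$}
\STATE Let $\widehat\E$ be the average over a batch from $\textsc{Pair}(U,0)$.
\STATE Find $Q\succeq0$ with $QU=0$ that minimizes $\widehat\E e^{-s^\top Qs}+\Lambda_1\tr Q$.
\STATE If $\widehat\E e^{-s^\top Qs}\ge1-p$, go to Phase 2. Otherwise, if $k=k_{\max}$, fail.
\STATE Diagonalize $Q=\sum_aq_au_au_a^\top$. Set $v=\sum_a\pm\sqrt{q_a}\,u_a$ with independent uniform signs, and append $v/\|v\|$ to $U$.
\ENDFOR
\STATE \textbf{Phase 2.} From now on, draw all samples from $\textsc{Pair}(U,Q)$. Set $M=0$.
\FOR{$O(\log d)$ rounds}
\STATE For $j=1,\dots,m$, apply Fact~\ref{fact:cov} to $G_M(s)$ with parameter $2\alpha_j$, where $\alpha_j=2^{-j}\alpha_0$. Call the result $\widehat g_j$.
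\STATE Replace $M$ by the projection onto $\mathcal K$ of $M-\frac{\nu}{m}\sum_j\widehat g_j$.
\ENDFOR
\STATE \textbf{Phase 3.} Set $\eta=\eta_0$.
\WHILE{$\eta\ge C_1\eps\log(1/\eps)$}
\STATE Using \eqref{eq:phi} and \eqref{eq:zeta}, let $\widehat V_{ij}$ be the empirical mean of $v_iv_j$.
\STATE Apply Fact~\ref{fact:exp} to $(\zeta_i\zeta_j)_{i<j}$, with $V=\mathrm{diag}(\widehat V_{ij})_{i<j}$, $\alpha=C(\eps+\eta^2)$ and $\tau=C\eta$. Call the result $\widehat X$.
\STATE Add $\widehat X_{ij}/\widehat V_{ij}$ to $M_{ij}$ and $M_{ji}$ for all $i<j$. Project $M$ onto $\mathcal K$ and halve $\eta$.
\ENDWHILE
\STATE \textbf{Output} $\widehat J=M/2+\od(UU^\top+Q)$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the main algorithm}
\label{sec:analysis}
Every estimate in Algorithm~\ref{alg:main} uses a fresh batch of $\mathrm{poly}(d,1/\eps)$ samples, and projections are in Frobenius norm. We take $k_{\max}=O(H+1)$ and $T=e^{O(H+1)}$. The other parameters are constants, fixed in the proofs. In the following lemmas, $\eps$ is below a sufficiently small constant.

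\begin{lem}[Reduction]\label{lem:reduce}
There are constants $L,\kappa>0$ such that, with probability at least $0.98$, Phase 1 ends with a pair $(U,Q)$ for which the following holds. The output of $\textsc{Pair}(U,Q)$ is within total variation $9\eps$ of an $(L,\kappa)$-regular symmetric model $\pi$, whose interaction $K$ satisfies
\[
\fro{K-2J+2\od(UU^\top+Q)}\le6\eps.
\]
\end{lem}

The next two lemmas assume this conclusion.

\begin{lem}[Coarse estimate]\label{lem:coarse}
For every constant $\eta_0>0$, the constants $\nu,m,\alpha_0$ can be chosen so that, for all small enough $\eps$, Phase 2 ends with $\fro{M-K}\le\eta_0$ with probability at least $0.99$.
\end{lem}

\begin{lem}[Refinement]\label{lem:refine}
Let $M\in\mathcal K$ satisfy $\fro{M-K}\le\eta$, where $\eta\ge\eps$ is below a sufficiently small constant. With probability at least $1-\eps$, one round of Phase 3 produces $M'$ with
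\[
\fro{M'-K}\le C\big(\eps\log(1/\eps)+\sqrt{\eps\eta}+\eta^{3/2}\big).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eta_0$ small and $C_1$ large, so that the bound of Lemma~\ref{lem:refine} is at most $\eta/2$ whenever $C_1\eps\log(1/\eps)\le\eta\le\eta_0$. Lemma~\ref{lem:coarse} gives $\fro{M-K}\le\eta$ at the start of Phase 3, and Lemma~\ref{lem:refine} maintains this through the $O(\log(1/\eps))$ rounds. At the end $\fro{M-K}\le C_1\eps\log(1/\eps)$, and Lemma~\ref{lem:reduce} gives the bound on $\widehat J$. The failure probabilities sum to less than $0.1$. Phase 1 has at most $d+1$ rounds, since $Q=0$ when $k=d$. Hence there are $\mathrm{poly}(d,1/\eps)$ calls to \textsc{Pair}, each using at most $T+1$ samples.
\end{proof}

\section{Conclusion and Future Directions}
Efficient robust estimation of an Ising model, with nearly optimal dimension-free error, requires neither high temperature nor a sampler. Under \eqref{eq:A1} and \eqref{eq:A2}, it is enough that the model splits into polynomially many states of bounded covariance.

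Several questions remain. We have not optimized the polynomial sample size, and our bound on $\eps_0$ deteriorates very quickly with $\lambda$, $B$ and $\Lambda$. We prove a total variation guarantee only for ferromagnets in a field. We also do not know whether the SK model can be estimated robustly in polynomial time for $\beta\ge1$.

\appendix

\section{Proofs for Section~\ref{sec:analysis}}

\subsection{Mean estimation with an approximate covariance}
\label{app:mean}
For $\delta\ge\alpha$, a finite set is $(\alpha,\delta)$-stable about $\mu$ if every subset containing at least a $1-\alpha$ fraction of it has mean within $\delta$ of $\mu$, and second moment about $\mu$ within $\delta^2/\alpha$ of $I$ in operator norm. The stability theorem \citep{dk,dkp} says that if an $\alpha$ fraction of a $(C\alpha,\delta)$-stable set is replaced, then $\mu$ can be recovered to error $O(\delta)$ in polynomial time.

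To derive Fact~\ref{fact:exp}, multiply the data by $V^{-1/2}$. For $t=O_A(\log(1/\alpha))$, the tail bound gives $\E((u\cdot(X-\mu))^2-t^2)_+\le\alpha$ for every unit $u$. By Hoeffding's inequality and a net, a clean sample of polynomial size reproduces these expectations, and the first two moments, to within $\alpha$ uniformly in $u$. Any $O(\alpha)$ fraction of that sample then contributes $O_A(\alpha\log^2(1/\alpha))$ to a directional second moment. By Cauchy--Schwarz it contributes $O_A(\alpha\log(1/\alpha))$ to a directional first moment. The sample is therefore stable with $\delta=O_A(\alpha\log(1/\alpha)+\sqrt{\alpha\tau})$. Finally, it can be coupled with the observed sample so that, with high probability, they differ in at most a $2\alpha$ fraction of points.

\subsection{Proof of the reduction}
Set
\begin{gather*}
R=2B+2\lambda+6,\qquad\kappa_0=e^{-4R}/8,\qquad p=\kappa_0/20,\qquad\Lambda_1=192\Lambda/p,\\
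k_{\max}=\lceil4\cdot10^4H/p\rceil,\qquad T=\big\lceil(2/p)\exp((H+\Lambda k_{\max})/p)\big\rceil,
\end{gather*}
and assume $\eps\le p/10$. For $D\in\{P,F\}$, let $D_U$ be the law of $(x,y,x')$, where $x\sim D$, $y=U^\top x+g$, and $x'$ is a conditionally independent copy of $x$ given $y$. Write $s=(x-x')/2$ and
\[
a_D(y)=\E_{x\sim D}\,e^{-\|y-U^\top x\|^2/2},\qquad\sigma(y)=1-(1-a_F(y))^T.
\]
By rejection sampling, $\textsc{Pair}(U,Q)$ is equivalent to the following experiment: draw from $F_U$, return $s$ with probability $\sigma(y)e^{-s^\top Qs}$, and otherwise return $0$. Call the output law $F_{U,Q}$. Let $\pi_{U,Q}$ be the output law when $F_U$ is replaced by $P_U$ and the function $\sigma$ is kept unchanged.

\begin{lem}\label{lem:pairs}
Let $U$ have $k\le k_{\max}$ orthonormal columns and let $Q\succeq0$.
\begin{enumerate}
\item[(a)] $\pi_{U,Q}$ is a symmetric model with interaction $2\od(J-UU^\top-Q)$.
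\item[(b)] $\TV(F_{U,Q},\pi_{U,Q})\le3\eps$.
\item[(c)] $\E_{\pi_{U,Q}}(u\cdot s)^2\le\|u\|^2$ for $u$ in the range of $U$.
\item[(d)] $P_U(s_is_j\ne0)\ge\kappa_0$ for $i\ne j$.
\item[(e)] $\E_{P_U}(1-\sigma(y))\le3p$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Under $P_U$, given $y$, the vector $x$ has weight $\exp(\frac12x^\top J'x+(h+Uy)\cdot x)$, where $J'=J-UU^\top$. With $\bar x=(x+x')/2$, the pair $(x,x')$ has weight
\[
\exp\big(\bar x^\top J'\bar x+2(h+Uy)\cdot\bar x\big)\,\exp(s^\top J's).
\]
The possible values of $\bar x$ depend on $s$ only through its support. Multiply by $\sigma(y)e^{-s^\top Qs}$, sum over $\bar x$, and integrate over $y$. The result is a function of the support times $\exp(s^\top(J'-Q)s)$. Diagonal terms depend only on the support, and the additional mass at $0$ changes only $\rho(\emptyset)$.

(b) The laws of $(x,y)$ under $F_U$ and $P_U$ are within $\eps$, and so are the laws of $y$. By the triangle inequality, the conditional laws given $y$ are within $2\eps$ on average. Hence $\TV(F_U,P_U)\le3\eps$, and the same randomized map is applied to both.

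(c) Both $g=y-U^\top x$ and $g'=y-U^\top x'$ are standard Gaussian, and $U^\top s=(g'-g)/2$. Replacing $s$ by $0$ only decreases second moments.

(d) In the conditional model given $y$, the local field at coordinate $i$ of $x$ is
\[
(Jx+h)_i+(Ug)_i+(UU^\top)_{ii}x_i,
\]
which has $L^2$ norm at most $B+2$. With probability at least $1/2$, the fields at $i$ and $j$ are both at most $2(B+2)$ in magnitude. In that case they are at most $R$ for all four values of $(x_i,x_j)$, because $|J'_{ij}|\le\lambda+1$. This last event depends only on $y$ and the other coordinates of $x$. On it, given these variables and $x'$, each of the four values has probability at least $e^{-4R}/4$. One of these values is $(-x_i',-x_j')$.

(e) By the chain rule and the capacity bound for a Gaussian channel,
\[
I(x;y)\le I(\theta;y)+I(x;y\mid\theta)\le H+k\Lambda/2.
\]
The density of $y$ under $D_U$ is $(2\pi)^{-k/2}a_D(y)$, so $\E_{P_U}[-\log a_P(y)]=I(x;y)+k/2\le H+k\Lambda$. As $a_P\le1$, Markov's inequality shows that $a_P(y)\ge e^{-(H+k\Lambda)/p}$ with probability at least $1-p$. The set $\{a_F<a_P/2\}$ has at most half as much mass under $F_U$ as under $P_U$, so its $P_U$-mass is at most $2\eps$. Outside these two exceptional sets, $1-\sigma(y)\le e^{-1/p}\le p$. The total is at most $2p+2\eps$.
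\end{proof}

Define the potential $\Psi(U)=I(\theta;U^\top x+g)$, with $x\sim P$. It lies in $[0,H]$, and it does not decrease when a column is appended.

\begin{lem}\label{lem:gain}
Suppose that $Q\succeq0$, $QU=0$, $\tr Q\le1/\Lambda_1$ and $\E_{P_U}(1-e^{-s^\top Qs})\ge p/2$. Then appending $v/\|v\|$ as in Phase 1 increases $\Psi$ by at least $p/384$ in expectation.
\end{lem}
\begin{proof}
We have $U^\top v=0$ and $\|v\|^2=\tr Q\le1$. Thus $y'=v\cdot x+g'$, with $g'\sim N(0,1)$ independent, can be simulated from the new coordinate by scaling it and adding noise. The increase of $\Psi$ is therefore at least
\[
I(\theta;y'\mid y)=I(x;y'\mid y)-I(x;y'\mid y,\theta).
\]
The last term is at most $\frac12\E\Var(v\cdot x\mid\theta)\le\Lambda/(2\Lambda_1)=p/384$.

For the other term, let $q_y$ be the law of $y'$ given $y$. Write $\mathsf h^2(f,q)=\int(\sqrt f-\sqrt q)^2$, which is at most $\KL(f\|q)$. Since $x$ and $x'$ have the same law given $y$, the triangle inequality for $\mathsf h$ gives
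\[
I(x;y'\mid y)\ge\E\,\mathsf h^2\big(N(v\cdot x,1),q_y\big)\ge\tfrac14\E\,\mathsf h^2\big(N(v\cdot x,1),N(v\cdot x',1)\big)=\tfrac12\E\big(1-e^{-(v\cdot s)^2/2}\big).
\]
For fixed $s$, the variable $v\cdot s$ is a Rademacher sum with variance $z=s^\top Qs$. By the Paley--Zygmund inequality, $(v\cdot s)^2\ge z/2$ with probability at least $1/12$. Hence
\[
\E_v\big(1-e^{-(v\cdot s)^2/2}\big)\ge(1-e^{-z/4})/12\ge(1-e^{-z})/48.
\]
It follows that $\E_vI(x;y'\mid y)\ge p/192$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Comparison with $Q=0$ shows that every minimizer in Phase 1 has $\tr Q\le1/\Lambda_1$. Call a round \emph{accurate} if, for all $Q\succeq0$ with $\tr Q\le1$, the average $\widehat\E e^{-s^\top Qs}$ is within $\eps$ of its expectation, and $\widehat\E[e^{-s^\top Qs}ss^\top]$ is within $1$ of its expectation in operator norm. These functions are bounded by $d$ and are $\mathrm{poly}(d)$-Lipschitz in $Q$. By Hoeffding's inequality and a net, all rounds are accurate with probability at least $0.99$.

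\emph{Termination.} If an accurate round does not stop, Lemma~\ref{lem:pairs}(b) gives
\[
\E_{P_U}(1-e^{-s^\top Qs})\ge\E_{\pi_{U,0}}(1-e^{-s^\top Qs})\ge p-4\eps\ge p/2.
\]
By Lemma~\ref{lem:gain}, the expected number of such rounds is at most $384H/p$. By Markov's inequality, there are more than $k_{\max}$ of them with probability at most $0.01$. So with probability at least $0.98$, Phase 1 stops in an accurate round.

\emph{Second moments.} Let $\Pi=I-UU^\top$ and $\Lambda_2=\Lambda_1+1$. First-order optimality of $Q$ gives $\Pi\widehat\E[e^{-s^\top Qs}ss^\top]\Pi\preceq\Lambda_1\Pi$, and hence $\Pi\,\E_{F_{U,Q}}[ss^\top]\,\Pi\preceq\Lambda_2\Pi$. We pass to a clean model by a second tilt, which is used only in the analysis. Let $Q'$ minimize
\[
\E_{\pi_{U,Q}}e^{-s^\top Q's}+2\Lambda_2\tr Q'
\]
over $Q'\succeq0$ with $Q'U=0$. Comparing with $0$ and then using Lemma~\ref{lem:pairs}(b), we get
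\[
2\Lambda_2\tr Q'\le\E_{\pi_{U,Q}}(1-e^{-s^\top Q's})\le3\eps+\Lambda_2\tr Q'.
\]
Thus $\tr Q'\le3\eps/\Lambda_2$, and $\pi:=\pi_{U,Q+Q'}$ is within $6\eps$ of $\pi_{U,Q}$, hence within $9\eps$ of $F_{U,Q}$. Optimality of $Q'$ gives $\Pi\,\E_\pi[ss^\top]\,\Pi\preceq2\Lambda_2\Pi$. Together with Lemma~\ref{lem:pairs}(c), this yields $\E_\pi ss^\top\preceq4\Lambda_2I$.

\emph{The remaining conditions.} The interaction of $\pi$ is $K=2\od(J-UU^\top-Q-Q')$. It satisfies $\op K\le2(\lambda+3)$, and $\fro{2\od Q'}\le6\eps$. By parts (d) and (e) of Lemma~\ref{lem:pairs} and the stopping rule,
\[
\pi(s_is_j\ne0)\ge\kappa_0-3p-(p+4\eps)-6\eps\ge\kappa_0/2.
\]
Take $\kappa=\kappa_0/2$ and $L=\max\{4\Lambda_2,2\lambda+6\}$.
\end{proof}

\subsection{Proof of the coarse estimate}
In this subsection $s\sim\pi$ has support $S$. Put $t=t_K(s)$, $\xi=s-t$ and $w_i=s_i^2\sech^2((Ks)_i)$. For $i\in S$, let $D_if$ be half the difference between the values of $f$ at $s_i=1$ and at $s_i=-1$. For $i\notin S$, let $D_if=0$. Given $S\ni i$ and the other coordinates, $s_i$ is a sign with mean $t_i$. This gives the Stein identity
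\begin{equation}
\E[\xi_if]=\E[w_iD_if].\label{eq:stein}
\end{equation}
The next bound is a variant of the variance bounds for the pseudolikelihood score in \citep{chatterjee,dddk}.

\begin{lem}\label{lem:score}
For $a\in\R^d$ and $A\in\mathcal S$, the variables $a\cdot\xi$ and $\ip{As}{\xi}$ have mean zero. Their second moments are at most $C\|a\|^2$ and $C\fro A^2$, respectively.
\end{lem}
\begin{proof}
Let $f=As+a$ and $Y=\ip f\xi$. Since $f_i$ does not depend on $s_i$, identity \eqref{eq:stein} gives $\E Y=0$ and
\[
\E Y^2=\sum_i\E[w_if_iD_iY]\le(\E\|f\|^2)^{1/2}(\E\|DY\|^2)^{1/2}.
\]
Let $E_{ij}=D_it_j$, which vanishes outside $S\times S$. On $S\times S$ we have $|E_{ij}|\le|K_{ij}|$ and, by Taylor's theorem, $|E_{ij}-K_{ij}w_j|\le K_{ij}^2$. The matrix $(K_{ij}^2)$ has row and column sums at most $L^2$, so $\op E\le L+L^2$. The product rule $D_i(gh)=gD_ih+hD_ig-2s_iD_ig\,D_ih$ gives, for $i\in S$,
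\[
D_iY=2(As)_i+a_i-(Ef)_i-(At)_i+2s_i\sum_jA_{ij}E_{ij}.
\]
The last sum is at most $L\|A_i\|$ in magnitude, where $A_i$ is row $i$ of $A$. Hence
\[
\|DY\|\le C\big(\|As\|+\|a\|+\|At\|+\fro A\big).
\]
Taking $A=0$ proves the first bound. That bound gives $\E\|At\|^2\le2\E\|As\|^2+2\E\|A\xi\|^2\le C\fro A^2$, and taking $a=0$ then proves the second.
\end{proof}

\begin{lem}\label{lem:smallball}
There is a constant $c_1\in(0,1)$ such that $\pi(s_i\ne0,\ |a\cdot s|\ge c_1)\ge c_1$ for every $i$ and every unit vector $a$ with $a_i=0$.
\end{lem}
\begin{proof}
Suppose that the inequality fails for some $c_1\le\kappa/4$, and let $f=s_i^2\tanh(a\cdot s)$. Then $\E f^2\le2c_1$, so $\E[(a\cdot\xi)f]\le C\sqrt{c_1}$ by Lemma~\ref{lem:score}. On the other hand, \eqref{eq:stein} and the mean value theorem give
\[
\E[(a\cdot\xi)f]\ge\sum_{j\ne i}a_j^2\,\E\big[s_i^2w_j\sech^2(|a\cdot s|+2)\big].
\]
We have $\E(Ks)_j^2\le L^3$. With $R_1^2=4L^3/\kappa$, the event $\{s_is_j\ne0,\ |a\cdot s|<c_1,\ |(Ks)_j|\le R_1\}$ has probability at least $\kappa-c_1-\kappa/4\ge\kappa/2$. So the right side is at least $(\kappa/2)\sech^2(R_1)\sech^2(3)$. This is a contradiction if $c_1$ is small enough.
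\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Fix $M\in\mathcal K$, and let $\Delta=M-K$ and $e=t_M(s)-t_K(s)$. Then $\ip A{G_M}=\ip{As}e-\ip{As}\xi$. Also $e_i(\Delta s)_i\ge0$ and $|e_i|\le|(\Delta s)_i|$.

\emph{Curvature after trimming.} Let $\mathcal E$ be any event of probability at least $1-c_1/4$, and let $R_2^2=4L^3/c_1$. Fix $i$ with $\Delta_i\neq0$. By Lemma~\ref{lem:smallball}, with probability at least $c_1/2$ the event $\mathcal E$ occurs together with
\[
s_i\ne0,\qquad|(\Delta s)_i|\ge c_1\|\Delta_i\|,\qquad|(Ks)_i|\le R_2.
\]
In that case, monotonicity of $\tanh$ and $\|\Delta_i\|\le2L$ give $e_i(\Delta s)_i\ge c_1^2\|\Delta_i\|^2\sech^2(R_2+2L)$. Summing over $i$, we obtain a constant $c_2\in(0,1)$ with
\begin{equation}
\E[\ip{\Delta s}e\mid\mathcal E]\ge c_2\fro\Delta^2.\label{eq:curv}
\end{equation}

\emph{Trimming levels.} Take $\alpha_0\le c_1/4$ small enough for Fact~\ref{fact:cov}, and assume $9\eps\le\alpha_m$. Let $q(u)=\inf\{q:\pi(\|\Delta s\|^2>q)\le u\}$, $q_j=q(\alpha_j)$ and $\mathcal E_j=\{\|\Delta s\|^2\le q_j\}$. Then $\pi(\mathcal E_j)\ge1-\alpha_j$. The function $q$ is nonincreasing and the intervals $(\alpha_j/2,\alpha_j]$ are disjoint, so
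\begin{equation}
\sum_{j=1}^m\alpha_jq_j\le2\int_0^1q(u)\,du=2\E\|\Delta s\|^2\le2L\fro\Delta^2.\label{eq:levels}
\end{equation}
The observed law is within $2\alpha_j$ of $\pi(\cdot\mid\mathcal E_j)$. Under this conditional law, Lemma~\ref{lem:score} and the bound $\ip{As}e^2\le q_j\|As\|^2$ show that $G_M$ has covariance at most $C(q_j+1)I$.

Define $u_j\in\mathcal S$ by $\ip A{u_j}=\E[\ip{As}e\mid\mathcal E_j]$. By Cauchy--Schwarz, $\fro{u_j}\le2L\fro\Delta$. Since $\ip{As}\xi$ has mean zero, its conditional mean given $\mathcal E_j$ is at most $C\sqrt{\alpha_j}\fro A$ in magnitude. Fact~\ref{fact:cov} therefore gives
\[
\fro{\widehat g_j-u_j}\le C\sqrt{\alpha_j(q_j+1)}.
\]
Let $\widehat g$ and $u$ be the averages over $j$. By \eqref{eq:curv}, \eqref{eq:levels} and Cauchy--Schwarz,
\[
\ip\Delta u\ge c_2\fro\Delta^2,\qquad\fro u\le2L\fro\Delta,\qquad\fro{\widehat g-u}\le C\big(\fro\Delta/\sqrt m+\sqrt{\alpha_0}\big).
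\]

\emph{Descent.} With $\nu=c_2/(4L^2)$ we have $\fro{\Delta-\nu u}\le(1-\nu c_2/2)\fro\Delta$. Choose $m$ so that $C/\sqrt m\le c_2/4$. Projection onto $\mathcal K$ does not increase the distance to $K$, so the next error is at most
\[
(1-\nu c_2/4)\fro\Delta+C\sqrt{\alpha_0}.
\]
The initial error is at most $L\sqrt d$. For $\alpha_0$ small enough, the error is at most $\eta_0$ after $O(\log d)$ rounds. A union bound over the calls to Fact~\ref{fact:cov} gives the stated probability.
\end{proof}

\subsection{Proof of the refinement}
We first record how a small tilt changes a product measure. Let $\mathsf R$ be a product distribution of signs on a set $S\subseteq[d]$, with the other coordinates equal to zero. Let $\mu$ be its mean and $\zeta=s-\mu$. For $\Delta\in\mathcal S$ with $\fro\Delta\le\eta$, and for $\delta\in\R^d$, define
\[
\ell=\tfrac12\zeta^\top\Delta\zeta+\delta\cdot\zeta,\qquad\mathsf R^\ell\propto e^\ell\,\mathsf R,\qquad\omega=\eta+\|\delta\|.
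\]

\begin{lem}\label{lem:tilt}
Let $\eta$ be below a universal constant. The following hold with universal constants.
\begin{enumerate}
\item[(a)] $\E_{\mathsf R^\ell}(a\cdot\zeta)^2\le C(1+\|\delta\|^2)$ for every unit vector $a$.
\item[(b)] Let $\|\delta\|\le1$, and let $f=\sum_{i<j}b_{ij}\zeta_i\zeta_j+\sum_ib_i\zeta_i$ have coefficient vector of norm one. Then
\[
\E_{\mathsf R^\ell}f=\E_{\mathsf R}[f\ell]+O(\omega^2),\qquad\E_{\mathsf R^\ell}f^2=\E_{\mathsf R}f^2+O(\omega),\qquad\mathsf R^\ell(|f|>t)\le Ce^{-t/C}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Under $\mathsf R$, the $\zeta_i$ are independent, centered and bounded. Linear forms with unit coefficient norm are sub-Gaussian by Hoeffding's lemma. Off-diagonal quadratic forms with unit coefficient norm have tails at most $Ce^{-t/C}$ by the Hanson--Wright inequality \citep{rv}. For small $\eta$ it follows that
\[
\E_{\mathsf R}e^{4|\ell|}\le Ce^{C\|\delta\|^2},\qquad\|\ell\|_{L^8(\mathsf R)}\le C\omega.
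\]
Since $\E_{\mathsf R}\ell=0$, the normalizer $Z=\E_{\mathsf R}e^\ell$ is at least $1$.

(a) We have $\KL(\mathsf R^\ell\|\mathsf R)\le\log\E_{\mathsf R}(e^\ell/Z)^2\le C(1+\|\delta\|^2)$. Apply the inequality $\E_{\mathsf R^\ell}g\le\KL(\mathsf R^\ell\|\mathsf R)+\log\E_{\mathsf R}e^g$ with $g=(a\cdot\zeta)^2/C$.

(b) The bound $|e^\ell-1-\ell|\le\ell^2e^{|\ell|}$ shows that $e^\ell-1-\ell$ has $L^2(\mathsf R)$ norm $O(\omega^2)$. Hence $Z=1+O(\omega^2)$, and $e^\ell/Z-1-\ell$ also has norm $O(\omega^2)$. All three claims now follow from Cauchy--Schwarz.
\end{proof}

We will apply the lemma conditionally. Suppose that, given some side information, $s$ has law $\mathsf R^\ell$, where $\mathsf R$ depends on the side information. Suppose also that $\delta=\Delta(\mu-\bar\mu)$ for a fixed $\Delta$ and a fixed vector $\bar\mu$ with $\E(s-\bar\mu)(s-\bar\mu)^\top\preceq CI$. Since $\delta=\Delta(s-\bar\mu)-\Delta\zeta$, part (a) gives $\E\|\delta\|^2\le C\eta^2+C\eta^2(1+\E\|\delta\|^2)$. The vector $\delta$ is bounded, so for small $\eta$ we conclude that
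\begin{equation}
\E\|\delta\|^2\le C\eta^2.\label{eq:delta}
\end{equation}
Define the \emph{corrected law} by drawing $s$ from $\mathsf R$ instead of $\mathsf R^\ell$ whenever $\|\delta\|>1$. By \eqref{eq:delta}, it is within total variation $C\eta^2$ of the original law. The distribution of the side information is unchanged.

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Here let $\Delta=K-M$, draw $s\sim\pi$, and take $(S,\phi)$ as side information. The likelihood of $\phi$ is proportional, as a function of $s$, to $\exp(\phi\cdot s-\frac12s^\top Ns)$. Since $\|s\|^2=|S|$, the conditional law of $s$ is proportional to $\exp(\frac12s^\top\Delta s+\phi\cdot s)$. This is $\mathsf R^\ell$, where $\mathsf R$ has the means $\mu_i$ and variances $v_i$ of \eqref{eq:zeta}, and $\delta=\Delta\mu$. So \eqref{eq:delta} holds with $\bar\mu=0$.

Let $V_{ij}=\E v_iv_j$. We have $\E\phi_i^2\le L\op N^2+\op N\le C$ and $\pi(s_is_j\ne0)\ge\kappa$, so $c\le V_{ij}\le1$ by Markov's inequality. As $v_iv_j\in[0,1]$, with high probability $|\widehat V_{ij}-V_{ij}|\le10\eps$ for all $i<j$.

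Let $X=(\zeta_i\zeta_j)_{i<j}$ and let $b$ be a unit vector. Independence under $\mathsf R$ gives
\[
\E_{\mathsf R}[(b\cdot X)\ell]=\sum_{i<j}b_{ij}\Delta_{ij}v_iv_j,\qquad\E_{\mathsf R}(b\cdot X)^2=\sum_{i<j}b_{ij}^2v_iv_j.
\]
Now average Lemma~\ref{lem:tilt}(b) over the side information. By \eqref{eq:delta}, $\E\omega^2\le C\eta^2$, and $\|\delta\|>1$ has probability at most $C\eta^2$. Under the corrected law we obtain
\[
\big\|\E X-(V_{ij}\Delta_{ij})_{i<j}\big\|\le C\eta^2,\qquad\op{\Cov(X)-\mathrm{diag}(V_{ij})_{i<j}}\le C\eta,
\]
and $X$ has sub-exponential tails in every direction. The observed law of $X$ is within $9\eps+C\eta^2$ of the corrected law. So Fact~\ref{fact:exp} applies with $\alpha=C(\eps+\eta^2)$ and $\tau=C\eta$, and gives
\[
\|\widehat X-\E X\|\le C\big(\eps\log(1/\eps)+\sqrt{\eps\eta}+\eta^{3/2}\big).
\]
Thus $(\widehat X_{ij}/\widehat V_{ij})_{i<j}$ differs from $(\Delta_{ij})_{i<j}$ by at most a constant times this bound, plus $O(\eta^2+\eps\eta)$. Projection onto $\mathcal K$ does not increase the error.
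\end{proof}

\section{Technical Details for Spin Glasses and Low-Rank Models}

\begin{proof}[Proof of Corollary~\ref{cor:sk}]
El Alaoui and Gaitonde \citep{eg} prove that for the SK model with $h=0$ and $\beta<1$, the expectation of $\op{\Cov(x)}$ over $J$ is bounded by a constant depending only on $\beta$. The expectation of $\op J$ is bounded as well. By Markov's inequality, with probability $0.99$ both \eqref{eq:A1} and \eqref{eq:A3} hold, with $H=0$ and with $\lambda,\Lambda$ depending only on $\beta$. Since $\E x=0$, we also have $\E(Jx)_i^2\le\Lambda\lambda^2$, which is \eqref{eq:A2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lowrank}]
We verify \eqref{eq:A3} using the decomposition and fixed-point argument of \citep{klr}. We may assume that the interval meets $[-\lambda,\lambda]$. Write $J=aI+J_0+J_+-J_-$, where $0\preceq J_0\preceq(1-\gamma)I$ and $J_\pm\succeq0$ have rank at most $r$ and norm at most $2\lambda$. Let $\theta=J_+^{1/2}x+g$ with $g\sim N(0,I)$. The capacity bound gives $I(x;\theta)\le\frac r2\log(1+2\lambda d)$.

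Given $\theta$, the vector $x$ is an Ising model with interaction $J_0-J_-$ and some field $h'$. Let $\nu_b$ be the model with interaction $J_0$ and field $h'-J_-b$. The Poincar\'e inequality of \citep{ekz} implies that any Ising model with interaction $0\preceq J_0\preceq(1-\gamma)I$, and any field, has covariance at most $\gamma^{-1}I$. By Brouwer's theorem, some $b\in[-1,1]^d$ satisfies $\E_{\nu_b}x=b$. The conditional law of $x$ equals
\[
Z^{-1}\exp\big(-\tfrac12(x-b)^\top J_-(x-b)\big)\,\nu_b(x),
\]
and Jensen's inequality gives $Z\ge\exp(-\tr J_-/(2\gamma))\ge e^{-\lambda r/\gamma}$. Hence $\Cov(x\mid\theta)\preceq\gamma^{-1}e^{\lambda r/\gamma}I$. Theorem~\ref{thm:main} applies with $H=O(\log d)$.
\end{proof}

\section{Technical Details for Ferromagnets}
In this section $\mathcal F=\mathcal F(W,h_0)$, and constants depend only on $(W,h_0)$. For a model in $\mathcal F$, let $\kappa_n(u_1,\dots,u_n)$ be the joint cumulant of $u_1\cdot x,\dots,u_n\cdot x$. We write $\mathbf e_i$ for a coordinate vector and $\one$ for the all-ones vector. The first lemma uses the standard passage from zero-free regions to correlation bounds (see \citep{clv}).

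\begin{lem}\label{lem:cumulant}
For $2\le n\le4$ we have $|\kappa_n(\mathbf e_i,u_2,\dots,u_n)|\le C\prod_{j\ge2}\|u_j\|_\infty$. Consequently $\Cov(x)\preceq CI$, and $|\kappa_4(a,a,\mathbf e_i,\one)|\le C\|a\|^2$ for all $a$.
\end{lem}
\begin{proof}
The Lee--Yang theorem \citep{ly} states that for $J_{ij}\ge0$, the function $Z(z)=\sum_x\exp(\frac12x^\top Jx+z\cdot x)$ has no zeros when all $\mathrm{Re}\,z_j>0$. In this region write $Z=Z_+e^{z_i}+Z_-e^{-z_i}$, where $Z_\pm$ do not depend on $z_i$. Then $Z_+\ne0$, since it is a ferromagnetic partition function with fields $z_j+J_{ij}$. Also $|Z_-|\le|Z_+|$, since otherwise $Z$ would vanish at some $z_i$ with positive real part. It follows that $|\partial_iZ/Z|\le\coth(\mathrm{Re}\,z_i)$.

If all $\|u_j\|_\infty\le1$, the function $(t_j)\mapsto(\partial_iZ/Z)(h+\sum_jt_ju_j)$ is therefore analytic and bounded on the polydisc of radius $h_0/6$. Cauchy's estimates give the first claim. That claim bounds the absolute row sums, and hence the operator norms, of the symmetric matrices $\kappa_2(\cdot,\cdot)$ and $\kappa_4(\cdot,\cdot,\mathbf e_i,\one)$.
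\end{proof}

\begin{lem}\label{lem:tv}
Suppose that $(J,h)$ and $(J+A,h+b)$ both lie in $\mathcal F$, and let $\bar\mu$ be the mean of $P_{J,h}$. Then
\[
\TV(P_{J,h},P_{J+A,h+b})\le C\big(\fro A+\|A\bar\mu+b\|\big).
\]
\end{lem}
\begin{proof}
Let $f(x)=\frac12x^\top Ax+b\cdot x$. We first show that every model in $\mathcal F$, with mean $\mu$, satisfies
\begin{equation}
\Var f\le C\big(\fro A^2+\|A\mu+b\|^2\big).\label{eq:varf}
\end{equation}
Draw independent samples $x,x'$, and put $\bar x=(x+x')/2$, $s=(x-x')/2$ and $z=A\bar x+b$. Then $f(x)-f(x')=2z\cdot s$, so $\Var f=2\E(z\cdot s)^2$. Given $\bar x$, the vector $s$ is a zero-field ferromagnet on its support. Griffiths' first inequality \citep{griffiths} gives $\E[s_is_j\mid\bar x]\ge0$. Using $z_iz_j\le(z_i^2+z_j^2)/2$, we get
\[
\E(z\cdot s)^2\le\sum_i\E\big[z_i^2\,s_i(\one\cdot s)\big].
\]
Write $z_i=(A\mu+b)_i+X_i$, where $X_i=A_i\cdot(\bar x-\mu)$. A joint cumulant of $n\ge2$ linear forms, each in $\bar x$ or in $s$, equals $2^{1-n}\kappa_n$ if an even number of the forms are in $s$, and vanishes otherwise. Therefore
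\begin{gather*}
\E[s_i(\one\cdot s)]=\tfrac12\kappa_2(\mathbf e_i,\one),\qquad\E[X_is_i(\one\cdot s)]=\tfrac14\kappa_3(A_i,\mathbf e_i,\one),\\
\E[X_i^2s_i(\one\cdot s)]=\tfrac18\kappa_4(A_i,A_i,\mathbf e_i,\one)+\tfrac14\kappa_2(A_i,A_i)\kappa_2(\mathbf e_i,\one).
\end{gather*}
By Lemma~\ref{lem:cumulant}, these are $O(1)$, $O(\|A_i\|)$ and $O(\|A_i\|^2)$. Summing over $i$ proves \eqref{eq:varf}.

For $t\in[0,1]$, the parameters of $P_t=P_{J+tA,h+tb}$ lie in $\mathcal F$. Let $\mu_t$ be its mean and $r_t=\fro A+\|A\mu_t+b\|$. We have $\frac{d}{dt}P_t(x)=P_t(x)(f(x)-\E_{P_t}f)$. By \eqref{eq:varf} and the covariance bound, $\|\frac d{dt}\mu_t\|=\|\Cov_{P_t}(x,f)\|\le Cr_t$. Since $\op A\le2W$, Gr\"onwall's inequality gives $r_t\le Cr_0$. Finally, $\TV(P_0,P_1)\le\frac12\int_0^1(\Var_{P_t}f)^{1/2}dt\le Cr_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ferro}]
By Lemma~\ref{lem:cumulant}, Theorem~\ref{thm:main} applies with $\lambda=B=W$ and $H=0$. Project its output onto the matrices in $\mathcal S$ with absolute row sums at most $W$, and call the result $\widetilde J$. Then $\Delta=J-\widetilde J$ satisfies $\fro\Delta\le\eta:=C\eps\log(1/\eps)$. Let $\bar\mu=\E_Px$ and $h^*=h+\Delta\bar\mu$, which lies in $[-2W,2W]^d$. We next estimate $h^*$ to accuracy $O(\eta)$.

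\emph{Conditional law.} For each sample generate $\phi=Nx+N^{1/2}g$, with $N=\widetilde J+(W+1)I$. Given $\phi$, a clean sample has weight
\[
\exp\big(\tfrac12(x-\bar\mu)^\top\Delta(x-\bar\mu)+(\phi+h^*)\cdot x\big).
\]
This is $\mathsf R^\ell$ with $\mu=\tanh(\phi+h^*)$ and $\delta=\Delta(\mu-\bar\mu)$, so \eqref{eq:delta} applies. The observed law is within $\eps+C\eta^2\le2\eps$ of the corrected law. Under the corrected law, Lemma~\ref{lem:tilt}(b) shows that $\zeta=x-\mu$ is sub-exponential in every direction, and that
\[
\|\E\zeta\|\le C\eta,\qquad\op{\E\zeta\zeta^\top-\mathrm{diag}(V_i)}\le C\eta,\qquad\text{where }V_i=\E\sech^2(\phi_i+h_i^*).
\]

\emph{Iteration.} Suppose that $b\in[-2W,2W]^d$ and $\|h^*-b\|\le r$, for a known $r\ge\eta$. Consider the statistic
\[
Y=x-\tanh(\phi+b)=\zeta+e,\qquad e=\tanh(\phi+h^*)-\tanh(\phi+b).
\]
We always have $\|e\|\le r$. Since $\E\phi_i^2\le C$, we also have $V_i\ge c$ and $\E e_i=c_i(h_i^*-b_i)$ with $c_i\in[c,1]$.

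If $r\ge1$, then $\Cov(Y)\preceq Cr^2I$, and Fact~\ref{fact:cov} estimates $\E Y$ to within $C\sqrt\eps\,r$. If $r<1$, then $Y$ is sub-exponential and its covariance is within $Cr$ of $\mathrm{diag}(V_i)$. The empirical mean of $\sech^2(\phi_i+b_i)$ is at least a positive constant and is within $Cr$ of $V_i$. Fact~\ref{fact:exp} then estimates $\E Y$ to within $C(\eta+\sqrt{\eps r})$.

Add the estimate to $b$ and clip each coordinate to $[-2W,2W]$. The new error is at most
\[
(1-c)r+C\eta+C\sqrt\eps\,\max(r,\sqrt r).
\]
For small $\eps$, this is at most $(1-c/2)r$ as long as $r$ exceeds a large constant multiple of $\eta$. Starting from $b=0$ and $r=2W\sqrt d$, and using fresh samples in each round, we reach $\|b-h^*\|=O(\eta)$ in $O(\log(d/\eps))$ rounds.

\emph{Proper output.} Use Fact~\ref{fact:cov} to find $\widehat\mu$ with $\|\widehat\mu-\bar\mu\|\le1$. The norm $(A,u)\mapsto\fro A+\|A\widehat\mu+u\|$ is within a factor $2$ of the norm in Lemma~\ref{lem:tv}. Since $\Delta\bar\mu+h-b=h^*-b$, the pair $(\widetilde J,b)$ is within $O(\eta)$ of $(J,h)$ in this norm. Let $(\widehat J,\widehat h)$ be a point of $\mathcal F$ nearest to $(\widetilde J,b)$, which is found by a convex program. It is also within $O(\eta)$ of $(J,h)$, and Lemma~\ref{lem:tv} gives the total variation bound. The additional estimates can all be made to succeed together with probability $0.99$.
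\end{proof}

\end{document}
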